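# Strategyproof Peer Review Without Partitioning: Accurate Rankings for Any Assignment and Any Authorship

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to rank conference submissions when the reviewers are also authors. A ranking mechanism is strategyproof if no reviewer can change the position of a paper with which they have a conflict. Existing mechanisms for this setting partition the papers and rank each part separately. Partitioning restricts the reviewer assignment, and a balanced partition of $m$ papers displaces papers by $\Omega(\sqrt m)$ positions. We show that neither cost is necessary.

We give a polynomial-time randomized mechanism that accepts any authorship graph and any conflict-free assignment, and is strategyproof for every outcome of its random choices. Let $\Delta$ be the largest number of papers that are reviewed by, or written by, the authors or reviewers of a single paper. The mechanism places each paper within $O(\Delta\log^2\Delta)$ positions of its rank by review score in expectation, whatever the size of the conference. With high probability, it places all papers within $O(\Delta\log\Delta\log m)$ positions. For a constant number of reviews per paper, a lower bound shows that the latter guarantee is optimal up to logarithmic factors on every instance. As a consequence, the known guarantees for recovering the top $k$ papers from noisy reviews continue to hold under strategyproofness, with an additive error independent of $m$ and $k$.

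## 1 Introduction

Conferences recruit many of their reviewers from among their authors. Since submissions compete with each other, a reviewer can help their own paper by giving low scores to others, and experiments show that people respond to this incentive (Balietti et al., 2016). It is therefore desirable to aggregate reviews so that no reviewer has any influence on the position of their own papers.

The standard method is partitioning (Alon et al., 2011; Xu et al., 2019; Dhull et al., 2022). The papers are split into groups, and authors review only outside their own group. Each group is ranked on its own, and the rankings are interleaved in a fixed pattern.

This method has three costs. The first concerns *authorship*: a split into two groups must not cut any co-authorship, so it does not exist when the authorship graph is connected. The second concerns *expertise*: a split into two groups can lose almost half of the total reviewer–paper similarity, and all of the similarity of the worst-off paper (Dhull et al., 2022). The third concerns *accuracy*: papers from different groups are never compared. Using more groups restores the expertise but does not remove this last cost. These works leave open whether one can have strategyproofness, an unrestricted assignment and an accurate ranking together, in particular under general authorship.

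We answer this question affirmatively. Our first contribution is a mechanism, TwoPoolRank, which runs after the reviews are collected and imposes no condition on the assignment beyond the usual exclusion of conflicts. Like a partition mechanism, it interleaves several separately sorted pools. However, each paper has two candidate pools, and the choice between them depends on the reviews. We prove that the mechanism is strategyproof for every outcome of its random choices.

Our second contribution is an analysis of its accuracy. The distance between a paper's position and its rank by score has an exponential tail. Its scale depends only on the loads and the numbers of conflicts, and not on the number of papers $m$. For bounded loads and conflicts, the largest displacement is $O(\log m)$, as against $\Omega(\sqrt m)$ for balanced partitions.

Third, we prove a lower bound for every assignment and every authorship graph. For a constant number of reviews per paper, it matches our bound on the largest displacement up to logarithmic factors.

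Finally, we bound the statistical price of strategyproofness when the goal is to accept the best $k$ papers from noisy reviews.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the mechanism, and Sections 5 and 6 state its guarantees. All proofs are in Section 7, and Section 8 lists open questions.

## 2 Related literature

**Strategyproof conference review.** Our definition of strategyproofness is that of Xu et al. (2019). They give a partition mechanism that also satisfies a unanimity axiom, provided that the authorship graph splits into suitably balanced disconnected parts. They also prove impossibility results for stronger axioms. Dhull et al. (2022) determine the loss of expertise caused by partitioning when authors and papers are in one-to-one correspondence. For general authorship they propose a heuristic without guarantees. These two papers are the closest to ours, and we compare with them in Section 5.3.

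**Impartial selection and ranking.** A related line of work selects winners among agents who vote for each other (Alon et al., 2011; Holzman and Moulin, 2013; Fischer and Klimm, 2015; Aziz et al., 2019). Kurokawa et al. (2015) use the fact, which we also use, that a reviewer with a small load can move a paper by only a few ranks. Their mechanism selects a set, may select nobody, and protects selection probabilities. Kahng et al. (2018) give randomized impartial ranking rules with accuracy guarantees, and Cembrano et al. (2023) study deterministic ranking rules axiomatically. In all of these works each candidate is a single voter.

**Reviewer assignment.** Stelmakh et al. (2021) show that the max-min fairness of an assignment controls the error in recovering the top papers, and give an algorithm that approximately maximizes it. Section 6 uses their noise model and their separation argument.

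**Techniques.** Giving each item two candidate bins is the idea behind balanced allocations (Azar et al., 1999). We balance the pools by diffusion (Cybenko, 1989) on the graph of de Bruijn (1946). Rounding a cumulative fractional flow is familiar from discrete load balancing (Akbari et al., 2012). Our subroutine uses the Lipschitz envelope of McShane (1934). The new element is a way of masking scores that keeps this balancing both feasible and exactly strategyproof on every input.

## 3 Problem setting

### 3.1 Preliminaries and notation

There are $m$ papers, indexed by $[m]=\{1,\dots,m\}$, and a set of reviewers. An arbitrary bipartite graph records which reviewers have a *conflict* with which papers, through authorship or otherwise. An *assignment* gives each paper $\lambda$ reviewers, none of whom has a conflict with it. The conflicts and the assignment are fixed and known, and together form an *instance*.

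Each reviewer submits a report, and the collection of all reports is a *profile*. Paper $j$ receives a score $z_j\in\mathbb R$, which may be any function of the reports of its reviewers. Examples are the mean rating, a weighted mean, and a Borda count of ordinal reports.

We write $j\succ\ell$ if $z_j>z_\ell$, breaking ties by index, and call $\succ$ the *score order*. Let $r(j)$ be the rank of $j$ in this order, with rank 1 the best. Let $T_p=\{j:r(j)\le p\}$ for $0\le p\le m$.

The scores that matter for the incentives of paper $j$ are those of the set
$$N(j)=\{\ell\in[m]:\ \ell\text{ is assigned to a reviewer who has a conflict with }j\}.$$
Note that $j\notin N(j)$. For a set $J$, put $N(J)=\bigcup_{j\in J}N(j)$. Papers $j$ and $\ell$ are *neighbors* if $\ell\in N(j)$ or $j\in N(\ell)$. We let $\Delta$ be the largest number of neighbors of a paper. We assume $\Delta\ge1$, since otherwise no reviewer can influence their own papers.

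Suppose that each reviewer reviews at most $\mu$ papers and has at most $b$ conflicts, and that each paper has at most $a$ conflicts. Then
$$\Delta\le a\mu+b\lambda .$$
This bound involves neither $m$ nor the connectivity of the authorship graph.

### 3.2 Strategyproofness and accuracy objectives

A *mechanism* makes a random draw, independently of the reports, and then maps the profile to a bijection $\pi:[m]\to[m]$. We call $\pi(j)$ the *position* of paper $j$.

The mechanism is *strategyproof* if, for every draw and every profile, no reviewer can change the position of a paper with which they have a conflict by changing their report. This is stronger than requiring that the distribution of the position be unchanged. It remains valid when the draw is public.

We measure accuracy by the *displacement* $|\pi(j)-r(j)|$. A conference with $k$ slots accepts $\mathcal A_k=\{j:\pi(j)\le k\}$. We compare sets by the Hamming distance $\mathcal D_H$, the size of their symmetric difference.

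To see the difficulty, suppose that we give each paper $j$ its rank among the papers outside $N(j)$. This rule cannot be manipulated and has displacement at most $\Delta$, but it does not produce a ranking. If the authors of the two best papers review each other, both papers receive position 1. Papers must avoid collisions and fill every position, although their positions are computed from different information.

## 4 Ranking algorithm

### 4.1 Algorithm

The mechanism distributes the papers among $\chi$ pools, sorts each pool by score, and interleaves the pools. The result is accurate if, for every $p$, each pool contains about $p/\chi$ papers of $T_p$. A fixed random distribution misses this target by about $\sqrt{p/\chi}$. We correct the imbalance by attaching each paper to a link between two pools and deciding, after seeing the scores, which end receives it.

**Pools and links.** Let $d$ be the least positive integer with $2^{d+1}\ge10^5\Delta d$. Put $\chi=2^d$ and $Q=2\chi$. Then $Q=O(\Delta\ln(2\Delta))$.

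The *pools* are the binary strings of length $d$, and the *links* are the $Q$ binary strings of length $d+1$. The tail of a link consists of its first $d$ bits, and its head of its last $d$ bits. Every pool is the tail of two links and the head of two links. Two of the links are loops, and they need no special treatment.

Two links *touch* if they share a pool. Two links are *close* if they touch a common link. Each link touches at most 7 links and is close to at most 49, itself included.

**Balancing weights.** Let $\Pi$ be the transition matrix of the walk that follows a uniformly random outgoing link. For a link $f$, let $\nu_f$ be the distribution that puts mass $1/2$ on its tail and mass $1/2$ on its head. Define
$$\phi_e(f)=\frac12\sum_{i=0}^{d-1}\Big((\nu_f\Pi^i)(\operatorname{tail}e)-\frac1\chi\Big).\tag{1}$$
Sending $\phi_e(f)$ units along every link $e$ turns $\nu_f$ into the uniform distribution (Lemma 1).

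The algorithm gives each paper $j$ a link $X_j$. For a link $e$ and a set $P$ of papers, write
$$C_e=\{j:X_j=e\},\qquad U_e=\{j:X_j\text{ touches }e\},$$
$$\phi_e(P)=\sum_{j\in P}\phi_e(X_j),\qquad |\phi_e|(P)=\sum_{j\in P}|\phi_e(X_j)|.$$
The set $T_p$ would be perfectly balanced if each link $e$ sent
$$F_e(p)=\tfrac12|C_e\cap T_p|+\phi_e(T_p)\tag{2}$$
of the papers of $C_e\cap T_p$ to its head, and the rest to its tail. The subroutine approximates this target. We write $\operatorname{clip}(x;u,v)=\min\{\max\{x,u\},v\}$ for $u\le v$.

> **Subroutine 1 (splitting a link $e$)**
>
> 1. List $C_e$ as $q_1\succ\dots\succ q_n$. Let $q_0$ and $q_{n+1}$ be sentinels above and below all papers.
> 2. For $0\le\alpha\le\beta\le n$, define the *mask*
> $$M(\alpha,\beta)=N\big(\{j\in U_e:\ q_\alpha\succeq j\succeq q_{\beta+1}\}\big).$$
> Call $P\subseteq[m]$ *admissible* for $(\alpha,\beta)$ if $\alpha\le|P\cap C_e|\le\beta$ and $P\setminus M(\alpha,\beta)$ is an initial segment of the score order on $[m]\setminus M(\alpha,\beta)$. Let $V(\alpha,\beta)$ be the minimum of $\phi_e(P)$ over admissible sets.
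> 3. For $0\le t\le n$, let
> $$g_e(t)=\min_{\alpha\le t\le\beta}\Big\{V(\alpha,\beta)+\frac{\beta-\alpha}2\Big\}.$$
> 4. Let $K_e=\operatorname{clip}(\lfloor F_e(m)\rfloor;0,n)$ and
> $$G_e(t)=\operatorname{clip}\big(\lfloor t/2+g_e(t)\rfloor;\ \max\{0,K_e-n+t\},\ \min\{t,K_e\}\big).$$
> 5. For $1\le t\le n$, send $q_t$ to the head of $e$ if $G_e(t)>G_e(t-1)$, and to the tail otherwise.

> **Algorithm 1 (TwoPoolRank)**
>
> 1. For $j=1,\dots,m$, call a link *blocked* for $j$ if it is close to $X_\ell$ for some neighbor $\ell<j$ of $j$. Draw $X_j$ uniformly from the links that are not blocked.
> 2. Run Subroutine 1 on every link.
> 3. Sort each pool by score. The *height* of a paper is its rank within its pool.
> 4. Output the papers in increasing order of height, breaking ties by a fixed order of the pools.

**Remarks.**

1. *The draw.* Step 1 is the only random step, and it does not use the reports. At most $49\Delta\le Q/2$ links are blocked for any paper, so the step is always feasible. It ensures that
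$$\text{no set }U_e\text{ contains two neighbors.}\tag{3}$$
In particular, the masks of link $e$ are disjoint from $C_e$.

2. *Running time.* To compute $V(\alpha,\beta)$, include the masked papers of negative weight and scan the initial segments of the unmasked papers. The algorithm therefore runs in time polynomial in $m$.

### 4.2 Example

Consider a paper $j\in U_e$ that lies between $q_t$ and $q_{t+1}$. Its height may depend on $G_e(t)$, so $G_e(t)$ must ignore the scores of $N(j)$. The estimate $V(t,t)$ has this property. On a typical input few papers of $U_e$ lie in this gap, so $V(t,t)$ is close to the ideal correction in (2).

Now suppose that almost all of $U_e$ falls in this one gap. The mask is then very large, and $V(t,t)$ may be far below $V(t+1,t+1)$. No decision about the single paper $q_{t+1}$ could realize such a jump. Step 3 of the subroutine removes the jump by lowering the nearby estimates gradually. It uses only intervals that contain $t$, and all their masks contain $N(j)$. The smoothing therefore does not reintroduce the scores that $j$ must ignore.

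## 5 Strategyproofness and accuracy guarantees

Throughout, $c,c_1,c_2$ denote positive universal constants.

### 5.1 Upper bound

**Theorem 1.** *Consider any instance.*

*(a) TwoPoolRank is strategyproof. Moreover, for every draw, $\pi(j)$ is unchanged by any change to the scores of the papers in $N(j)$.*

*(b) For every profile, every paper $j$ and every $\epsilon\in(0,1)$,*
$$\mathbb P\Big\{|\pi(j)-r(j)|>c\,\Delta\ln(2\Delta)\ln\frac{2\Delta}\epsilon\Big\}\le\epsilon .$$

**Remarks.**

1. By part (a), the authors of a paper cannot move it even by acting together.

2. Integrating the tail gives $\mathbb E|\pi(j)-r(j)|=O(\Delta\ln^2(2\Delta))$. Since $\Delta<m$, a union bound shows that with probability at least $1-\epsilon$,
$$\max_j|\pi(j)-r(j)|=O\big(\Delta\ln(2\Delta)\ln(m/\epsilon)\big).\tag{4}$$

3. Given any prior over profiles, averaging shows that some fixed draw satisfies (4) with probability at least $1-\epsilon$ over the profile. That draw defines a deterministic strategyproof mechanism.

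For acceptance decisions, the dependence on $m$ disappears entirely.

**Corollary 1.** *For every instance, profile, $k\in[m]$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
$$\mathcal D_H(\mathcal A_k,T_k)\le c_1\Delta\ln(2\Delta)\ln\frac{2\Delta}\epsilon .$$

### 5.2 Lower bound

The parameter $\Delta$ limits the achievable accuracy on every instance.

**Theorem 2.** *Consider any instance. Suppose that reports are ratings in $[0,1]$ and that scores are mean ratings. For every strategyproof mechanism there is a profile on which*
$$\mathbb P\Big\{\max_j|\pi(j)-r(j)|\ge\frac{\Delta}{2(\lambda+1)}\Big\}\ge\frac12 .$$

The number $\lambda$ of reviews per paper is a small constant in applications. In that case (4) is within a factor $O(\ln(2\Delta)\ln m)$ of the best guarantee of any mechanism, even one designed for the given instance.

### 5.3 Comparison to past literature

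Dhull et al. (2022) consider one-to-one authorship with $\lambda=\mu$. They show that the best partition into two groups may retain only a fraction $(\lambda+1)/(2\lambda+1)$ of the optimal total similarity (their Theorem 1). It may also have max-min similarity zero when the optimum is positive (their Theorem 7). TwoPoolRank accepts an optimal assignment for either objective, and so loses nothing in either. Unlike the mechanism of Xu et al. (2019), it allows a connected authorship graph.

Dhull et al. also show that $2\lambda+1$ groups suffice to keep the optimal assignment (their Theorem 6), and point out that this comes at a cost in the reliability of the outcome. The following elementary bound quantifies the cost for any number of groups. By a *partition mechanism* we mean one whose draw fixes groups of papers and the set of positions that each group receives.

**Proposition 1.** *Let $m$ be sufficiently large, let $m/3\le k\le2m/3$, and let scores be mean ratings in $[0,1]$. For any partition mechanism whose groups have at most $2m/3$ papers, there is a profile on which*
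$$2\,\mathbb E\max_j|\pi(j)-r(j)|\ \ge\ \mathbb E\,\mathcal D_H(\mathcal A_k,T_k)\ \ge\ c_2\sqrt m .$$

For bounded $\Delta$, our mechanism thus reduces the largest displacement from $\Omega(\sqrt m)$ to $O(\log m)$. It reduces the expected number of altered decisions from $\Omega(\sqrt m)$ to $O(1)$. We do not claim the unanimity axiom of Xu et al., which is a different requirement from small displacement.

## 6 Objective-score model

We now measure accuracy against the true quality of the papers, in the model analyzed by Stelmakh et al. (2021). Paper $j$ has quality $\theta_j$, and reviewer $i$ has similarity $s_{ij}\in[0,1]$ with it. The ratings are independent, with $y_{ij}\sim\mathcal N(\theta_j,h(s_{ij}))$ for a decreasing function $h:[0,1]\to[0,1]$. Scores are mean ratings. The *fairness* of the assignment is
$$\Gamma=\min_{j\in[m]}\ \sum_{i\text{ reviews }j}\big(1-h(s_{ij})\big).$$
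Let $\theta_{(1)}\ge\dots\ge\theta_{(m)}$ be the sorted qualities, and let $T_k^*$ consist of the first $k$ papers in this order.

**Corollary 2.** *Consider any instance, any integer $0\le\tau<\min\{k,m-k\}$ and any $\epsilon\in(0,1/2)$. Suppose that*
$$\theta_{(k-\tau)}-\theta_{(k+\tau+1)}>\frac{2\sqrt2}{\lambda}\sqrt{(\lambda-\Gamma)\ln\frac m{\sqrt\epsilon}} .\tag{5}$$
*Then, with probability at least $1-2\epsilon$, TwoPoolRank satisfies*
$$\mathcal D_H(\mathcal A_k,T_k^*)\le2\tau+c_1\Delta\ln(2\Delta)\ln\frac{2\Delta}\epsilon .$$

**Remark.** Condition (5) is the separation under which Stelmakh et al. (2021) obtain Hamming error $2\tau$ with no incentive constraint. Strategyproofness therefore requires no larger separation, and the assignment can still be chosen to maximize $\Gamma$. The only price is an additive term that is independent of $m$, $k$ and the similarities.

## 7 Proofs

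### 7.1 Proof of Theorem 1(a)

Fix the draw. We first show that the subroutine realizes the counts $G_e(t)$, and then that these counts ignore the appropriate scores.

**The counts are realized.** Fix a link $e$. Enlarging $[\alpha,\beta]$ enlarges the mask and relaxes the constraint on $|P\cap C_e|$. An initial segment remains an initial segment when further papers are deleted from the order. Hence admissible sets remain admissible, and $V$ does not increase.

An optimal interval for $t$ can be extended to contain $t-1$ or $t+1$ by increasing its length by at most one. It follows that $|g_e(t)-g_e(t-1)|\le1/2$. The sequence $\lfloor t/2+g_e(t)\rfloor$ therefore has increments in $\{0,1\}$.

Both clipping bounds in Step 4 also have increments in $\{0,1\}$, and this property is preserved by pointwise maxima and minima. The two bounds equal $0$ at $t=0$ and equal $K_e$ at $t=n$. Thus exactly $G_e(t)$ of the papers $q_1,\dots,q_t$ are sent to the head, and $G_e(n)=K_e$.

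Write $t_e(p)=|C_e\cap T_p|$. The number of papers of $T_p$ in pool $v$ is then
$$L_v(p)=\sum_{e:\ \operatorname{head}e=v}G_e(t_e(p))+\sum_{e:\ \operatorname{tail}e=v}\big(t_e(p)-G_e(t_e(p))\big).\tag{6}$$
Since $T_m=[m]$, the numbers $K_e$ and the pool sizes $L_v(m)$ depend only on the draw. The position of a paper is therefore determined by its pool and its height.

**The pool and the height are unchanged.** Consider two score vectors that differ only on $N(j)$. Their score orders agree on $[m]\setminus N(j)$.

Let $e$ be any link that touches $X_j$. Then $j\in U_e$, so $U_e\cap N(j)=\emptyset$ by (3). The order on $U_e$ is thus the same for both vectors. Consequently, so are the list $q_1,\dots,q_n$, all masks of $e$, and the number $t_e(r(j))$.

Let $t$ satisfy $q_t\succeq j\succeq q_{t+1}$. Whenever $\alpha\le t\le\beta$, the mask $M(\alpha,\beta)$ contains $N(j)$. The two orders agree outside this mask, so they have the same admissible sets and the same value $V(\alpha,\beta)$. Hence $g_e(t)$ and $G_e(t)$ are the same for both vectors.

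We apply this observation twice. First take $e=X_j$ and write $j=q_s$. Both $t=s-1$ and $t=s$ qualify, so $j$ is sent to the same pool $v$ under both vectors. Next, every link $e$ with an end at $v$ touches $X_j$, and $t=t_e(r(j))$ qualifies. By (6), the height $L_v(r(j))$ of $j$ is the same under both vectors. Hence $\pi(j)$ is unchanged.

A reviewer who has a conflict with $j$ affects only scores in $N(j)$, so the mechanism is strategyproof. ∎

### 7.2 Proof of Theorem 1(b)

We use two lemmas, which are proved in Sections 7.2.2 and 7.2.3.

**Lemma 1.** *(a) For every link $f$ and pool $v$,*
$$\nu_f(v)+\sum_{e:\ \operatorname{head}e=v}\phi_e(f)-\sum_{e:\ \operatorname{tail}e=v}\phi_e(f)=\frac1\chi .$$
*(b) For every link $e$,*
$$\max_f|\phi_e(f)|\le1,\qquad\sum_f\phi_e(f)=0,\qquad\sum_f|\phi_e(f)|\le2d,\qquad\sum_f\phi_e(f)^2\le6 .$$

**Lemma 2.** *Fix the score order, a rank $p$ and a number $y_0\ge1$, and put $S=202y_0$. With probability at least $1-2\cdot10^5Q^2\exp(-y_0)$, the following inequalities hold for every link $e$ and every set $J=T_{p'}\triangle T_p$ with $0\le p'\le m$:*
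$$|\phi_e(J)|\le\frac{|J|}{8Q}+S,\tag{7}$$
$$|J\cap C_e|\ge\frac{|J|}{2Q}-S,\tag{8}$$
$$|\phi_e|\big(N(J\cap U_e)\big)\le\frac{|J|}{8Q}+S.\tag{9}$$

#### 7.2.1 Proof of the displacement bound

Let $p=r(j)$ and $y_0=\ln(2\cdot10^5Q^2/\epsilon)$. We work on the event of Lemma 2, which has probability at least $1-\epsilon$. Fix a link $e$, and write $t=t_e(p)$ and $n=|C_e|$.

**The envelope is accurate.** We claim that
$$\phi_e(T_p)-4S-1\le g_e(t)\le\phi_e(T_p).\tag{10}$$
The upper bound holds because $T_p$ is admissible for $(t,t)$.

For the lower bound, take $\alpha\le t\le\beta$, put $M=M(\alpha,\beta)$, and let $P$ be admissible. Define
$$W=\{\ell\in[m]:q_\alpha\succeq\ell\succeq q_{\beta+1}\}.$$
This set consists of the papers whose ranks lie in an interval $[p_1,p_2]$ containing $p$. It is the disjoint union of $T_{p_1-1}\triangle T_p$ and $T_{p_2}\triangle T_p$. Applying (8) and (9) to these two sets gives
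$$\frac{|W|}{2Q}-2S\le|W\cap C_e|\le\beta-\alpha+2,\qquad |\phi_e|(M)\le\frac{|W|}{8Q}+2S.\tag{11}$$

By admissibility, $P\setminus M=T_{p'}\setminus M$ for some $p'$. Since $M\cap C_e=\emptyset$, we have $\alpha\le t_e(p')\le\beta$. Hence $p_1-1\le p'\le p_2$, and $|p'-p|\le|W|$. Using (7) and then (11),
$$\phi_e(P)\ge\phi_e(T_{p'})-|\phi_e|(M)\ge\phi_e(T_p)-\frac{|W|}{4Q}-3S\ge\phi_e(T_p)-\frac{\beta-\alpha}2-4S-1 .$$
This proves (10). Since $S\ge1$, the number $\lfloor t/2+g_e(t)\rfloor$ is within $6S$ of $F_e(p)$.

**Clipping preserves accuracy.** For each set $J$ in Lemma 2, inequalities (7) and (8) imply $|\phi_e(J)|\le\frac12|J\cap C_e|+2S$. Taking $p'=0$ and $p'=m$ yields
$$-2S\le F_e(p)\le t+2S,\qquad -2S\le F_e(m)-F_e(p)\le n-t+2S .$$
Thus $F_e(m)\in[-4S,n+4S]$, and $|K_e-F_e(m)|\le5S$. The lower clipping bound $\max\{0,K_e-n+t\}$ is then at most $F_e(p)+7S$. The upper clipping bound $\min\{t,K_e\}$ is at least $F_e(p)-7S$. We conclude that
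$$|G_e(t_e(p))-F_e(p)|\le7S\qquad\text{for every link }e.\tag{12}$$

**From pools to positions.** Replace each $G_e(t_e(p))$ in (6) by $F_e(p)$. By (2) and Lemma 1(a), every paper of $T_p$ then contributes exactly $1/\chi$. Since (6) has four terms, (12) gives
$$|L_v(p)-p/\chi|\le28S\qquad\text{for every pool }v.$$

The height $H$ of paper $j$ is one of the numbers $L_v(p)$. At most $\chi$ papers have any given height, so $\pi(j)\le\chi H\le p+28\chi S$.

Let $H_0=\min_vL_v(p)$. Every pool has at least $H_0$ papers, and $H\ge H_0$. Hence $\pi(j)\ge\chi(H_0-1)\ge p-29\chi S$.

Finally, $29\chi S=O(\Delta\ln(2\Delta)\ln(2\Delta/\epsilon))$, which proves the theorem. ∎

#### 7.2.2 Proof of Lemma 1

By (1), the two sums in part (a) equal
$$\sum_{i=0}^{d-1}\big((\nu_f\Pi^{i+1})(v)-1/\chi\big)\qquad\text{and}\qquad\sum_{i=0}^{d-1}\big((\nu_f\Pi^{i})(v)-1/\chi\big).$$
Their difference is $(\nu_f\Pi^d)(v)-\nu_f(v)$. After $d$ steps the walk has replaced every bit by a uniform bit, so $(\nu_f\Pi^d)(v)=1/\chi$. This proves (a).

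For part (b), put $a_i(f)=(\nu_f\Pi^i)(\operatorname{tail}e)$ for $0\le i<d$. The $2^i$ walks of length $i$ from a pool end at distinct pools, so $0\le a_i(f)\le2^{-i}$. The matrix $\Pi$ is doubly stochastic and $\sum_f\nu_f(v)=2$ for each $v$. Hence $\sum_fa_i(f)=2=Q/\chi$.

The vector $a_i-1/\chi$, indexed by links, therefore has sum zero, entries of absolute value at most $2^{-i}$, and $\ell_1$ norm at most 4. Its squared $\ell_2$ norm is at most $\sum_fa_i(f)^2\le2^{1-i}$. Summing over $i$ and dividing by two gives the first three claims, and also
$$\|\phi_e\|_2\le\frac12\sum_{i\ge0}2^{(1-i)/2}=1+\sqrt2<\sqrt6 .\qquad∎$$

#### 7.2.3 Proof of Lemma 2

Let $\mathbb E_\ell$ denote expectation conditional on $X_1,\dots,X_{\ell-1}$. Under this conditioning, $X_\ell$ takes any given value with probability at most $2/Q$.

We use a standard martingale bound in the style of Freedman (1975). Let $\xi_\ell\in[-1,1]$ be a function of $X_1,\dots,X_\ell$, and let $\eta\in(0,1]$ and $y>0$. Then, with probability at least $1-\exp(-y)$,
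$$\sum_\ell\xi_\ell\le\sum_\ell\mathbb E_\ell\xi_\ell+\eta\sum_\ell\mathbb E_\ell\xi_\ell^2+\frac y\eta .\tag{13}$$
Indeed, $\exp(u)\le1+u+u^2$ for $|u|\le1$. The partial products of $\exp(\eta\xi_\ell-\eta\mathbb E_\ell\xi_\ell-\eta^2\mathbb E_\ell\xi_\ell^2)$ thus form a supermartingale, and Markov's inequality gives (13).

Fix $e$ and $J$, and set
$$x=\frac{|J|}Q,\qquad y=\frac x{10^4}+y_0,\qquad\rho=\frac{\Delta d}Q\le10^{-5}.$$
We use five events below, each of which fails with probability at most $\exp(-y)$.

**Effect of blocking.** Let $\omega(f)=|\phi_e(f)|+\mathbb I\{f=e\}$. By Lemma 1, $\omega\le2$ and $\sum_f\omega(f)\le3d$. Define
$$B=\frac1Q\sum_{j\in J}\ \sum_{f\text{ blocked for }j}\omega(f).$$
Let $k_\ell$ be the number of neighbors of $\ell$ in $J$, so that $k_\ell\le\Delta$ and $\sum_\ell k_\ell\le\Delta|J|$. Then $B\le\sum_\ell\xi_\ell$, where
$$\xi_\ell=\frac{k_\ell}Q\sum_{f\text{ close to }X_\ell}\omega(f).$$
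We have $0\le\xi_\ell\le98\Delta/Q\le1$ and
$$\mathbb E_\ell\xi_\ell^2\le\mathbb E_\ell\xi_\ell\le\frac{k_\ell}Q\cdot\frac2Q\cdot49\cdot3d .$$
Inequality (13) with $\eta=1$ gives our first event:
$$B\le588\rho x+y\le0.006x+y.\tag{14}$$

**Proof of (7).** Take $\xi_j=\pm\phi_e(X_j)$ for $j\in J$, and $\xi_j=0$ otherwise. The weights $\phi_e(f)$ sum to zero, so their sum over unblocked links is the negative of their sum over blocked links. Therefore $\sum_j|\mathbb E_j\xi_j|\le2B$. Also $\mathbb E_j\xi_j^2\le12/Q$ by Lemma 1(b). Applying (13) with $\eta=1/200$, once for each sign, and using (14), we obtain
$$|\phi_e(J)|\le2B+0.06x+200y\le0.072x+202y\le x/8+S .$$

**Proof of (8).** Take $\xi_j=-\mathbb I\{X_j=e\}$ for $j\in J$, and $\xi_j=0$ otherwise. Unless $e$ is blocked for $j$, the conditional probability that $X_j=e$ is at least $1/Q$. These conditional probabilities therefore sum to at least $x-B$. By (13) with $\eta=1/4$ and by (14),
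$$|J\cap C_e|\ge\tfrac34(x-B)-4y\ge x/2-S .$$

**Proof of (9).** Let $Y=|\phi_e|(N(J\cap U_e))$ and $I_{jf}=\mathbb I\{X_j=f\}$. For each paper $\ell$, define
$$R_\ell=\sum_{f\text{ not touching }e}|\phi_e(f)|\,I_{\ell f},\qquad Z_\ell=\sum_{j\in J:\ \ell\in N(j)}\ \ \sum_{f\text{ touching }e}I_{jf}.$$
If $\ell\in N(J\cap U_e)$, then $Z_\ell\ge1$. In that case $\ell\notin U_e$ by (3), so $R_\ell=|\phi_e(X_\ell)|$. Since $\exp(u)\le1+2u$ on $[0,1]$,
$$\exp(Y)\le\prod_{\ell}(1+2R_\ell Z_\ell).$$

The right side is a polynomial with nonnegative coefficients in the indicators $I_{jf}$. By successive conditioning, a monomial that involves $s$ distinct indicators has expectation at most $(2/Q)^s$. The expectation of the polynomial therefore does not decrease if we replace all the $I_{jf}$ by independent Bernoulli$(2/Q)$ variables.

After this replacement, the $R_\ell$ are independent of each other and of the family $(Z_\ell)$, because they involve disjoint sets of variables. Moreover, $\mathbb ER_\ell\le4d/Q$. We also have $\sum_\ell Z_\ell\le\Delta Z$, where $Z=\sum_{j\in J}\sum_{f\text{ touching }e}I_{jf}$ is a sum of at most $7|J|$ of the Bernoulli variables. Hence
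$$\mathbb E\exp(Y)\le\mathbb E\exp\Big(\frac{8d}Q\sum_\ell Z_\ell\Big)\le\mathbb E\exp(8\rho Z)\le\exp\big(14x(\exp(8\rho)-1)\big)\le\exp(224\rho x).$$
Markov's inequality gives our fifth event: $Y\le224\rho x+y\le x/8+S$.

**Union bound.** The set $T_{p'}\triangle T_p$ has $|p'-p|$ elements. Summing over all links and all $p'$, the total failure probability is at most
$$5Q\exp(-y_0)\sum_{p'=0}^m\exp\Big(-\frac{|p'-p|}{10^4Q}\Big)\le5Q(1+2\cdot10^4Q)\exp(-y_0)\le2\cdot10^5Q^2\exp(-y_0).\qquad∎$$

### 7.3 Proof of Corollary 1

Put $\Lambda=c\Delta\ln(2\Delta)$. By Theorem 1(b), the displacement of any given paper exceeds $s\ge0$ with probability at most $2\Delta\exp(-s/\Lambda)$.

Let $s_0\ge0$ be an integer. If $|\mathcal A_k\setminus T_k|>s_0$, then for some integer $s\ge s_0$ the paper of rank $k+s+1$ is accepted. Its displacement exceeds $s$. Therefore
$$\mathbb P\{|\mathcal A_k\setminus T_k|>s_0\}\le\sum_{s\ge s_0}2\Delta\exp(-s/\Lambda)\le2\Delta(1+\Lambda)\exp(-s_0/\Lambda).$$
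Take $s_0=\lceil\Lambda\ln(2\Delta(1+\Lambda)/\epsilon)\rceil$, and use $\mathcal D_H(\mathcal A_k,T_k)=2|\mathcal A_k\setminus T_k|$. ∎

### 7.4 Proof of Theorem 2

Let $D=\max_j|N(j)|$. Let $b^*$ be the largest number of conflicts of a reviewer who is assigned at least one paper. Each paper belongs to at most $\lambda b^*$ of the sets $N(j)$. Hence $\Delta\le D+\lambda b^*$, and $\max\{D,b^*\}\ge\Delta/(\lambda+1)$.

For each $w\in\{D,b^*\}$, we construct two profiles whose largest displacements sum to at least $w$ under every draw. On one of the two profiles, the largest displacement is then at least $w/2$ with probability at least $1/2$. This implies the theorem.

**The case $w=D$.** Choose $j$ with $|N(j)|=D$. Set all ratings of $j$ to $1/2$, and all ratings of papers outside $N(j)\cup\{j\}$ to $0$. On the papers of $N(j)$, reviewers without a conflict with $j$ report $1/2$. Reviewers who have a conflict with $j$ report $0$ in the first profile and $1$ in the second.

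Paper $j$ has rank $1$ in the first profile and rank $D+1$ in the second. Changing the reports one reviewer at a time shows that $\pi(j)$ is the same in both. Its two displacements thus sum to at least $D$.

**The case $w=b^*$.** Choose a reviewer $i$ who has conflicts with a set $J$ of $b^*$ papers and who reviews some paper $\ell$. Set all ratings of papers in $J$ to $1/2$, and all ratings of papers outside $J\cup\{\ell\}$ to $0$. The other reviewers of $\ell$ report $1/2$ on it. Reviewer $i$ rates $\ell$ at $1$ in the first profile and at $1/4$ in the second.

By strategyproofness, $J$ occupies the same set of positions in both profiles. Let $p$ be the first position outside this set. In the first profile, $\ell$ has rank $1$ and position at least $p$. In the second, the paper in position $p$ lies outside $J$, and so has rank at least $b^*+1$. The two displacements sum to at least $(p-1)+(b^*+1-p)=b^*$. ∎

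### 7.5 Proof of Proposition 1

Fix the draw. Some union $J$ of groups has between $m/3$ and $2m/3$ papers. Indeed, either a single group has this size, or all groups are smaller than $m/3$ and we can add them one at a time. The number $|J\cap\mathcal A_k|$ does not depend on the profile.

Choose a profile whose score order is uniformly random. Then $|J\cap T_k|$ is hypergeometric, with $|J|$ and $k$ both in $[m/3,2m/3]$. By Stirling's formula, its largest point probability is $O(m^{-1/2})$. Its expected distance from any fixed number is therefore $\Omega(\sqrt m)$.

We have $\mathcal D_H(\mathcal A_k,T_k)\ge\big||J\cap\mathcal A_k|-|J\cap T_k|\big|$. Averaging over the draw and then fixing the worst score order gives the second inequality of the proposition. For the first, note that if all displacements are at most $s$, then $\mathcal A_k\setminus T_k$ contains only papers of ranks $k+1,\dots,k+s$. ∎

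### 7.6 Proof of Corollary 2

We first bound the error of $T_k$, following Stelmakh et al. (2021). Each score $z_j$ is Gaussian with mean $\theta_j$ and variance at most $(\lambda-\Gamma)/\lambda^2$. Call the first $k-\tau$ papers in the quality order *strong*, and the last $m-k-\tau$ *weak*. Let $\delta$ be the left side of (5).

A given weak paper scores at least as high as a given strong paper with probability at most
$$\exp\Big(-\frac{\lambda^2\delta^2}{4(\lambda-\Gamma)}\Big)\le\frac\epsilon{m^2}.$$
(The probability is zero if $\Gamma=\lambda$.) Hence, with probability at least $1-\epsilon$, every strong paper precedes every weak paper in the score order.

On this event, $T_k$ either contains no weak paper or contains all strong papers. In both cases $|T_k\setminus T_k^*|\le\tau$, so $\mathcal D_H(T_k,T_k^*)\le2\tau$.

The draw is independent of the ratings, so Corollary 1 applies conditionally on them. A union bound and the triangle inequality complete the proof. ∎

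## 8 Discussion

Strategyproofness in conference review requires neither a partition nor any loss of reviewer expertise. Up to logarithmic factors and the number of reviews per paper, its cost in accuracy is determined by the local quantity $\Delta$.

Several questions remain. First, our constants are large and we have not tried to optimize them. The bounds describe how the error scales, and a version for conferences of present size would need a smaller pool graph and a sharper analysis. Second, we do not know whether the logarithmic factors in (4) are necessary, or whether a deterministic mechanism can have small displacement on every profile. Finally, we have not shown that raising a paper's score can only improve its position. It would be useful to obtain this monotonicity together with Theorem 1.
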